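# An entropy-free microcanonical channel that is thermal on every full-rank i.i.d. input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The thermal state can be obtained by maximizing entropy, or by giving equal weight to the states of a large system that obey a conservation law. Faist and Khatri extended the first route to quantum channels. They also derived their thermal channel from an $n$-copy microcanonical channel, which is itself defined by maximizing entropy. We construct a microcanonical channel whose definition involves no entropy, no chemical potentials and no preferred input. It is a Gaussian shell in input-independent charges, normalized in the exponent. For finite-dimensional systems and strictly feasible linear constraints, we prove that on each full-rank i.i.d. input, its output on $k$ copies is within relative entropy $O(kn^{-2/3})$ of the thermal output for that input. The earlier bound concerned one copy and decayed more slowly than $n^{-1/8}$. Our bound is of the exact order for our channel, unless the completely depolarizing channel satisfies the constraints. Convergence for fixed $k$ needs only feasibility. We also show by example that a microcanonical channel defined by maximizing the channel entropy need not be thermal on all full-rank inputs.

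## 1. Introduction

Take a quantum system with charges $Q_1,\dots,Q_J$. Its thermal state
$$
\frac{e^{-\sum_j\mu_jQ_j}}{\operatorname{tr}e^{-\sum_j\mu_jQ_j}}
$$
has two standard derivations. It maximizes the entropy at given expectation values [1]. It is also approximately the one-copy marginal of the uniform state on a microcanonical subspace of many copies, even when the charges do not commute [2]. The second derivation starts from equal a priori probabilities, and so explains why entropy is the quantity to maximize.

Faist and Khatri [3, 4] developed both derivations for channels, using the channel entropy of ref. [5]. Given linear constraints, their *thermal channel with respect to $\phi$*, denoted $\mathcal T^{(\phi)}$, maximizes the output entropy conditioned on a reference that purifies the input $\phi$. Das and Sen [6] independently studied a maximum entropy principle for channels under an energy constraint.

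The microcanonical channel of ref. [3] maximizes the channel entropy among $n$-copy channels that pass a test for sharp constraint statistics. Theorem 6.8 of that work states that on input $\phi^{\otimes n}$ this channel acts on one copy like $\mathcal T^{(\phi)}$. With the test constructed there, the error in relative entropy is $O(n^{-\gamma})$ with $\gamma<1/8$. Three problems remain.

1. **The definition uses entropy.** Faist and Khatri point out this drawback. They discuss normalizing the test operator, or averaging over channels, and leave both options open [3, § 8].
2. **The channel entropy only sees the worst input.** The proof of Theorem 6.8 identifies the channel entropy of $\mathcal T^{(\phi)}$ with its conditional output entropy at $\phi$. These agree when $\phi$ is a worst-case input, the case stated in the companion paper [4]. For other inputs we show that the conclusion can fail.
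3. **The estimate is slow and covers only one copy.**

We address all three with a new microcanonical channel. Its smooth shell is modeled on the Gaussian ensemble [7], and on the squeezed ensemble of Yoneta and Shimizu for noncommuting charges [8]. Fixing a marginal by an operator in the exponent is the structure of quantum entropic optimal transport [9]. We use Jucys–Murphy elements [10] as estimators of the input; they also appear in recent work on tomography [11]. Comparing with product trial states is standard in mean-field theory [12]. The new ingredients are conserved charges that do not depend on the input, and a variational inequality that holds for each input separately.

### 1.A. Overview of the main results

Let $R\simeq A$ be a reference system of dimension $d$. The constraints on a channel $A\to B$ with Choi matrix $N$ read $\operatorname{tr}[C^jN]=q_j$.

**a. The microcanonical channel.** Let $\mathbb F_{ik}$ swap the copies $R_i$ and $R_k$, and put
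$$
Y_i=\frac{d+\sum_{k\ne i}\mathbb F_{ik}}{n+d^2-1},\qquad
\hat C^j=\frac1n\sum_{i=1}^nY_i^{-1/2}\,C^j_{B_iR_i}\,Y_i^{-1/2}. \tag{1.1}
$$
For a resolution parameter $\eta>0$, the channel $\Omega_{n,\eta}$ has Choi matrix
$$
\zeta^{-1/2}\exp\Big[\mathbb 1_{B^n}\otimes G_{R^n}-\frac n{2\eta}\sum_j(\hat C^j-q_j)^2\Big]\zeta^{-1/2}. \tag{1.2}
$$
Here $\zeta$ is the de Finetti state on $R^n$, and $G$ is the unique Hermitian operator that makes the map trace preserving.

**b. Thermal behavior on every full-rank input.**

**Theorem I** (informal). *Assume that a channel with positive definite Choi matrix satisfies the constraints. Take $\eta=n^{-1/3}$. For every fixed full-rank $\phi$ and all $1\le k\le n$,*
$$
D\Big(\operatorname{tr}_{n-k}\Omega_{n,\eta}(\phi_{AR}^{\otimes n})\,\Big\|\,\mathcal T^{(\phi)}(\phi_{AR})^{\otimes k}\Big)=O(kn^{-2/3}).
$$
*Unless the completely depolarizing channel satisfies the constraints, this order is attained, and the two states become perfectly distinguishable for $k\gg n^{2/3}$.*

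Theorem 4.1 treats general $\eta$. It also shows that the constraint statistics are sharp, down to the scale $n^{-1/2}$ when $\eta=n^{-1/2}$. Theorem 4.2 gives convergence for fixed $k$ without strict feasibility.

**c. Maximizing the channel entropy does not suffice.**

**Theorem II** (informal). *There are a strictly feasible constraint, an approximate microcanonical channel operator, and an associated microcanonical channel in the sense of ref. [3], whose one-copy output stays away from the thermal output on a fixed full-rank input.*

The precise statement is Theorem 5.2.

## 2. Preliminaries

### 2.A. States, channels and thermal channels

All systems are finite dimensional and logarithms are natural. With $|\Phi\rangle=\sum_k|k\rangle_A|k\rangle_R$, the Choi matrix of $\mathcal N_{A\to B}$ is $N=\mathcal N(\Phi)$. Fix Hermitian operators $C^1,\dots,C^J$ on $BR$ and real numbers $q_j$. The constraints $\operatorname{tr}[C^jN]=q_j$ are *feasible* if some channel satisfies them, and *strictly feasible* if this is possible with $N>0$. We always assume feasibility.

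For a full-rank state $\phi$ on $R$, let $|\phi\rangle_{AR}=\phi_R^{1/2}|\Phi\rangle$. Let $\mathcal S^n_\phi$ be the set of states on $B^nR^n$ with marginal $\phi^{\otimes n}$ on $R^n$. These are exactly the outputs of channels on $\phi_{AR}^{\otimes n}$.

For a one-copy operator $X$, let $X_i$ be its action on copy $i$ and let $\overline X=\frac1n\sum_iX_i$. The observable that tests constraint $j$ on input $\phi$ is $H^j=\phi^{-1/2}C^j\phi^{-1/2}$. For $\rho\in\mathcal S^1_\phi$, $\omega\in\mathcal S_\phi^n$ and $b\in\mathbb R^J$, put
$$
g(\rho)=\big(\operatorname{tr}[H^j\rho]-q_j\big)_{j=1}^J,\qquad
v_b(\omega)=\sum_j\operatorname{tr}\big[\omega(\overline{H^j}-q_j-b_j)^2\big].
$$

The thermal output $\tau=\mathcal T^{(\phi)}(\phi_{AR})$ is the unique maximizer of the von Neumann entropy $S$ on $\{\rho\in\mathcal S^1_\phi:g(\rho)=0\}$. Under strict feasibility, $\tau$ is positive definite, depends continuously on $\phi$, and satisfies
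$$
\log\tau=\mathbb 1_B\otimes F_R-\sum_j\mu_jH^j \tag{2.1}
$$
for some Hermitian $F_R$ and $\mu\in\mathbb R^J$ [3, Propositions 3.4 and 3.6]. The channel entropy $S(\mathcal E)$ is the minimum of the conditional output entropy over all inputs, with an arbitrary reference.

For a permutation-invariant state $\omega$, let $\omega_k$ be its marginal on $k$ copies. For any one-copy state $\rho>0$, the relative entropy satisfies
$$
D(\omega\|\rho^{\otimes n})=nD(\omega_1\|\rho)+nS(\omega_1)-S(\omega), \tag{2.2}
$$
$$
kD(\omega_1\|\rho)\le D(\omega_k\|\rho^{\otimes k})\le\frac{2k}nD(\omega\|\rho^{\otimes n}). \tag{2.3}
$$
Both inequalities follow from subadditivity of $S$, the second by using $\lfloor n/k\rfloor$ disjoint blocks. If also $\omega\in\mathcal S^n_\phi$, then $|g(\omega_1)-b|^2\le v_b(\omega)$.

**Convention.** Throughout, $\phi\ge y\mathbb 1$ with $y>0$, and $n\ge\max(2,y^{-3})$. In particular $m:=n+d^2-1\le2n$. Constants in $O(\cdot)$ depend only on the dimensions and the constraints. Constants in $O_y(\cdot)$ may also depend on $y$.

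### 2.B. The de Finetti state and Schur–Weyl duality

The de Finetti state is $\zeta=\int d\sigma\,\sigma^{\otimes n}$, where $\sigma$ is the marginal on $R$ of a Haar-random pure state on $AR$. It satisfies [13]
$$
\phi^{\otimes n}\le(n+1)^{d^2}\zeta. \tag{2.4}
$$
Taking the partial trace of the normalized symmetric projector gives
$$
\zeta=\frac{\sum_{\pi\in S_n}d^{\,\mathrm{cycles}(\pi)}\,U_\pi}{d^2(d^2+1)\cdots(d^2+n-1)}.
$$
Thus $\zeta$ commutes with the permutations $U_\pi$ of $R^n$ and with $\phi^{\otimes n}$. Let $\zeta_{\setminus i}$ be the de Finetti state of the copies other than $i$. Sorting permutations by the image of $i$ gives Jucys' factorization [10]
$$
\zeta=\zeta_{\setminus i}\,Y_i, \tag{2.5}
$$
in which all three operators commute.

Schur–Weyl duality decomposes $R^n$ as $\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$, over Young diagrams with $n$ boxes and at most $d$ rows. Let $\Pi_\lambda$ be the block projectors. We use two standard facts.

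**(F1)** [10] On the subspace where the copies other than $i$ have diagram $\lambda'$, and all $n$ copies have the diagram obtained by adding a box in row $r$, the operator $mY_i$ equals $\lambda'_r+1+d-r$.

**(F2)** [14] If $p$ is the decreasingly ordered spectrum of $\phi$, then
$$
\operatorname{tr}[\Pi_\lambda\phi^{\otimes n}]\le(n+1)^{d(d-1)/2}e^{-nD(\lambda/n\|p)},\qquad
\operatorname{tr}\Pi_\lambda\le(n+1)^{d(d-1)/2}e^{nS(\lambda/n)}.
$$

## 3. Construction of the microcanonical channel

### 3.A. Input-independent charges

The observable $\overline{H^j}$ depends on the input. The charge $\hat C^j$ in (1.1) replaces $\phi$ on copy $i$ by $Y_i$, an operator-valued estimate of $\phi$ built from the other copies. By (F1), $Y_i$ is invertible. Define
$$
K=\zeta^{-1/2}(\phi^{\otimes n})^{1/2}>0.
$$

**Lemma 3.1** (Properties of the charges). *Fix $j$ and omit it from the notation.*

*(i) Let $\psi$ be a purification of a state in $\mathcal S^n_\phi$. For each $\tilde C\in\{\hat C,\ K^{-1}\hat CK,\ K\hat CK^{-1}\}$,*
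$$
\|(\tilde C-\overline H)\psi\|^2=O\big(1/(ny^3)\big).
$$

*(ii) Let $\omega\in\mathcal S^n_\phi$ be permutation invariant and let $\rho>0$ be a state on $BR$. For each $\tilde C\in\{\hat C,\ K^{-1}\hat CK\}$,*
$$
\big|\operatorname{tr}[\omega(\tilde C-\overline H)]\big|=O_y\Big(\tfrac1n\sqrt{1+D(\omega\|\rho^{\otimes n})}\Big).
$$

*(iii) $\|\hat C\|\le2d\|C\|$.*

The proof is in Appendix A. For $b\in\mathbb R^J$, let
$$
V_b=\sum_j(\hat C^j-q_j-b_j)^2,\qquad V=V_0.
$$
Part (i) implies that, for all $\omega\in\mathcal S^n_\phi$ and all $b$,
$$
\tfrac12v_b(\omega)-O\big(\tfrac1{ny^3}\big)\le\operatorname{tr}[\omega V_b]\le2v_b(\omega)+O\big(\tfrac1{ny^3}\big), \tag{3.1}
$$
$$
\operatorname{Re}\operatorname{tr}[\omega K^{-1}V_bK]\ge\tfrac12v_b(\omega)-O\big(\tfrac1{ny^3}\big). \tag{3.2}
$$
Indeed, let $\psi$ purify $\omega$ and put $u=(\overline{H^j}-q_j-b_j)\psi$. The $j$-th term of either trace is $\langle u+e',u+e\rangle$, where $e,e'$ are error vectors bounded in (i). If their norms are at most $\varepsilon$, the real part of this term lies between $\frac12\|u\|^2-3\varepsilon^2$ and $2\|u\|^2+2\varepsilon^2$.

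### 3.B. Definition of the microcanonical channel

Put $\kappa=n/(2\eta)$.

**Proposition 3.2** (Normalization; cf. [9]). *There is a unique Hermitian $G$ on $R^n$ such that $W=\exp(\mathbb 1\otimes G-\kappa V)$ satisfies $\operatorname{tr}_{B^n}W=\zeta$. The state $W$ is permutation invariant.*

*Proof.* The solutions are the critical points of the strictly convex function
$$
f(G)=\operatorname{tr}e^{\mathbb 1\otimes G-\kappa V}-\operatorname{tr}[\zeta G].
$$
Splitting $G=G_+-G_-$ into positive and negative parts, we have
$$
f(G)\ge e^{-\kappa\|V\|}\operatorname{tr}e^G-\operatorname{tr}G_++\lambda_{\min}(\zeta)\operatorname{tr}G_-.
$$
So $f$ is coercive and has exactly one critical point. Since $V$ and $\zeta$ are permutation invariant, uniqueness gives the last claim. ∎

**Definition 3.3** (Microcanonical channel). The channel $\Omega_{n,\eta}:A^n\to B^n$ has Choi matrix $\zeta^{-1/2}W\zeta^{-1/2}$.

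For $d=1$ this is the Gaussian ensemble, proportional to $e^{-\kappa V}$. If $V$ commutes with $\zeta$ and with $\operatorname{tr}_{B^n}e^{-\kappa V}$, the Choi matrix is $(\operatorname{tr}_{B^n}e^{-\kappa V})^{-1}e^{-\kappa V}$. In that case it agrees with the first normalization suggested in [3, § 8], applied to the shell $e^{-\kappa V}$.

### 3.C. A variational inequality for each input

The state $W$ is the output on a single input, a purification of $\zeta$. Nevertheless, its form controls the output on each i.i.d. input, with no information about $G$ required.

**Proposition 3.4.** *Let $\omega=\Omega_{n,\eta}(\phi_{AR}^{\otimes n})$. For every $\rho\in\mathcal S^n_\phi$,*
$$
-S(\omega)+\kappa\operatorname{Re}\operatorname{tr}[\omega K^{-1}VK]\le-S(\rho)+\kappa\operatorname{tr}[\rho V]+d^2\log(n+1).
$$

*Proof.* We have $\omega=KWK$ and $\mathbb 1\otimes G=\log W+\kappa V$. We evaluate $\operatorname{tr}[\phi^{\otimes n}G]$ in two ways.

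First, $\rho$ has marginal $\phi^{\otimes n}$ and $D(\rho\|W)\ge0$. Hence
$$
\operatorname{tr}[\phi^{\otimes n}G]=\operatorname{tr}[\rho\log W]+\kappa\operatorname{tr}[\rho V]\le-S(\rho)+\kappa\operatorname{tr}[\rho V].
$$

Second, $\operatorname{tr}_{B^n}[K^2W]=K^2\zeta=\phi^{\otimes n}$ and $K^2W=K\omega K^{-1}$. Hence
$$
\operatorname{tr}[\phi^{\otimes n}G]=\operatorname{tr}[K^2W\log W]+\kappa\operatorname{tr}[\omega K^{-1}VK].
$$
Let $\tilde\omega=W^{1/2}K^2W^{1/2}$. It has the same spectrum as $\omega$, and $\tilde\omega\le(n+1)^{d^2}W$ by (2.4). Operator monotonicity of the logarithm gives
$$
\operatorname{tr}[K^2W\log W]=\operatorname{tr}[\tilde\omega\log W]\ge-S(\omega)-d^2\log(n+1).
$$
Combining the three displays proves the claim. ∎

## 4. Microcanonical derivation of the thermal channel

In this section $0<\eta\le1$, $\omega=\Omega_{n,\eta}(\phi_{AR}^{\otimes n})$ and $\tau=\mathcal T^{(\phi)}(\phi_{AR})$.

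**Theorem 4.1** (The microcanonical channel is thermal on every full-rank input). *Assume strict feasibility. Let $\phi\ge y\mathbb 1$ and $n\ge\max(2,y^{-3})$.*

*(a) The constraint statistics are sharp:*
$$
\sum_j\operatorname{tr}\big[\omega(\overline{H^j}-q_j)^2\big]=O\Big(\eta^2+\frac1{ny^3}\Big).
$$

*(b) For all $1\le k\le n$,*
$$
\frac1kD(\omega_k\|\tau^{\otimes k})=O_y\Big(\eta^2+\frac1{n\eta}\Big)
\quad\text{and}\quad
\frac1kD(\omega_k\|\tau^{\otimes k})=O\Big(\eta+\frac1{n\eta y^3}\Big).
$$

*(c) Suppose that the completely depolarizing channel violates the constraints. Fix $\phi$, and let $n\to\infty$ with $\eta\to0$ and $n\eta^2\to\infty$. There is $c>0$ such that $D(\omega_k\|\tau^{\otimes k})\ge ck\eta^2$ for all large $n$ and all $k\le n$. If $k\eta^2\to\infty$, then $\frac12\|\omega_k-\tau^{\otimes k}\|_1\to1$.*

Under the hypotheses of (c), the relative entropy is therefore of exact order $k\eta^2$ whenever $\eta\ge n^{-1/3}$. The choice $\eta=n^{-1/3}$ gives Theorem I.

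**Theorem 4.2** (Feasibility suffices for convergence). *Assume only feasibility. Fix a full-rank $\phi$ and an integer $k$. If $\eta\to0$ and $n\eta\to\infty$, then $\omega_k\to\tau^{\otimes k}$.*

We first compare $\omega$ with the solution of a penalized one-copy problem.

### 4.A. The penalized one-copy problem

Let $\tau_\eta$ maximize $S(\rho)-|g(\rho)|^2/(2\eta)$ over $\mathcal S^1_\phi$, and put $a=g(\tau_\eta)$.

**Lemma 4.3.** *(i) We have $\tau_\eta>0$ and $|a|^2\le4\eta\log d_B$. Moreover $\tau_\eta\to\tau$ as $\eta\to0$. For all $\rho\in\mathcal S^1_\phi$,*
$$
D(\rho\|\tau_\eta)=S(\tau_\eta)-S(\rho)+\eta^{-1}a\cdot(g(\rho)-a). \tag{4.1}
$$

*(ii) Under strict feasibility there is $\mu$ with $|\mu|=O(1)$ such that, for all $\rho\in\mathcal S^1_\phi$,*
$$
D(\rho\|\tau)=S(\tau)-S(\rho)+\mu\cdot g(\rho). \tag{4.2}
$$
*It vanishes only if the completely depolarizing channel is feasible. With $w=\mu-a/\eta$, we have $|w|=O_y(\eta)$ and $D(\tau_\eta\|\tau)=O_y(\eta^2)$.*

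*Proof.* (i) The set $\mathcal S^1_\phi$ contains the positive definite state $\mathbb 1_B/d_B\otimes\phi$. At a singular state, the derivative of $S$ toward this state is $+\infty$. So $\tau_\eta>0$, and (4.1) is the stationarity condition in the direction $\rho-\tau_\eta$.

Optimality gives $S(\tau_\eta)-|a|^2/(2\eta)\ge S(\tau)$. Entropies of states in $\mathcal S^1_\phi$ differ by at most $2\log d_B$, which bounds $|a|$. Every limit point of $\tau_\eta$ is therefore feasible and has entropy at least $S(\tau)$. So it equals $\tau$.

(ii) Let $\mathcal L\subseteq\mathbb R^J$ be the image of $\{X=X^\dagger:\operatorname{tr}_BX=0\}$ under $X\mapsto(\operatorname{tr}[C^jX])_j$. Fix a linear right inverse $\ell$ of this map. Equation (2.1) gives (4.2). Since $g(\rho)\in\mathcal L$ for all $\rho\in\mathcal S^1_\phi$, we may replace $\mu$ by its projection onto $\mathcal L$.

Let $N_0>0$ be a feasible Choi matrix. There is $r_0>0$ such that $N_0+\ell(b)$ is a Choi matrix for all $b\in\mathcal L$ with $|b|\le r_0$. Its output has $g=b$. If $\mu\neq0$, we take $b=-r_0\mu/|\mu|$ in (4.2) and obtain $|\mu|\le2\log d_B/r_0$. If $\mu=0$, then $\tau$ maximizes $S$ on all of $\mathcal S^1_\phi$, so $\tau=\mathbb 1_B/d_B\otimes\phi$.

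Subtracting (4.1) from (4.2) gives
$$
D(\rho\|\tau)=D(\rho\|\tau_\eta)+D(\tau_\eta\|\tau)+w\cdot(g(\rho)-a). \tag{4.3}
$$
At $\rho=\tau$ this yields $0\le D(\tau_\eta\|\tau)\le w\cdot a$. Hence $|a|\le\eta|\mu|$, $|w|\le2|\mu|$ and $D(\tau_\eta\|\tau)=O(1)$. It remains to treat $\eta$ below a threshold depending on $y$.

By continuity and compactness, the least eigenvalue of $\tau$ is bounded below uniformly over $\phi\ge y\mathbb 1$. For small $b\in\mathcal L$, the operator $\rho_b=\tau+\phi^{1/2}\ell(b)\phi^{1/2}$ therefore belongs to $\mathcal S^1_\phi$. It has $g(\rho_b)=b$ and
$$
D(\rho_b\|\tau)\le\operatorname{tr}[(\rho_b-\tau)^2\tau^{-1}]=O_y(|b|^2).
$$
So (4.3) gives $D(\tau_\eta\|\tau)+w\cdot(b-a)\le O_y(|b|^2)$. Choose $b=a+\eta w/|w|$, or $b=a$ if $w=0$. Then $D(\tau_\eta\|\tau)+\eta|w|=O_y(\eta^2)$. ∎

### 4.B. Comparison on all copies

**Proposition 4.4.** *Assume only feasibility. Then*
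$$
D(\omega\|\tau_\eta^{\otimes n})+\frac n\eta\,v_a(\omega)=O_y\Big(\frac1\eta+\log n\Big).
$$

*Proof.* Write $\mathsf D=D(\omega\|\tau_\eta^{\otimes n})$. By (2.2) and (4.1),
$$
\mathsf D=nS(\tau_\eta)-S(\omega)+2\kappa\,a\cdot(g(\omega_1)-a). \tag{4.4}
$$
Expand
$$
V=V_a+2\sum_ja_j(\hat C^j-q_j-a_j)+|a|^2.
$$
We bound the quadratic term by (3.1) or (3.2), and the linear term by Lemma 3.1(ii) with $\rho=\tau_\eta$. Since $|a|=O(\sqrt\eta)$ and $v_a(\tau_\eta^{\otimes n})=O_y(1/n)$, this gives
$$
\operatorname{tr}[\tau_\eta^{\otimes n}V]\le|a|^2+O_y(1/n),
$$
$$
\operatorname{Re}\operatorname{tr}[\omega K^{-1}VK]\ge|a|^2+\tfrac12v_a(\omega)+2a\cdot(g(\omega_1)-a)-O_y\Big(\frac{1+\sqrt{\eta(1+\mathsf D)}}n\Big).
$$
Insert both bounds into Proposition 3.4, with trial state $\tau_\eta^{\otimes n}$. The terms $|a|^2$ cancel, and (4.4) yields
$$
\mathsf D+\frac n{4\eta}v_a(\omega)\le O_y\Big(\frac1\eta+\sqrt{\frac{1+\mathsf D}\eta}+\log n\Big).
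$$
The square-root term, including its constant, is at most $\frac12(1+\mathsf D)+O_y(1/\eta)$. Absorbing $\mathsf D/2$ on the left proves the claim. ∎

### 4.C. Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.2.* By Proposition 4.4 and (2.3), $D(\omega_k\|\tau_\eta^{\otimes k})\to0$. Now use Pinsker's inequality and $\tau_\eta\to\tau$. ∎

*Proof of Theorem 4.1.* **Part (a) and the second bound in (b).** Apply Proposition 3.4 with trial state $\tau^{\otimes n}$, which has $v_0(\tau^{\otimes n})=O(1/(ny^2))$. By (3.1) and (3.2),
$$
nS(\tau)-S(\omega)+\frac n{4\eta}v_0(\omega)\le O\Big(\frac1{\eta y^3}+\log n\Big).
$$
Also,
$$
\mu\cdot g(\omega_1)\le|\mu|\sqrt{v_0(\omega)}\le\frac{v_0(\omega)}{8\eta}+2\eta|\mu|^2.
$$
Using (2.2), (4.2) and $\log n\le n\eta+1/\eta$, we obtain
$$
D(\omega\|\tau^{\otimes n})+\frac n{8\eta}v_0(\omega)\le O\Big(n\eta+\frac1{\eta y^3}\Big).
$$
This proves (a). With (2.3), it also proves the second bound in (b).

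**The first bound in (b).** By (2.2) and (4.3),
$$
D(\omega\|\tau^{\otimes n})=D(\omega\|\tau_\eta^{\otimes n})+nD(\tau_\eta\|\tau)+nw\cdot(g(\omega_1)-a).
$$
The last term is at most $n|w|^2+nv_a(\omega)$. Lemma 4.3 and Proposition 4.4 thus bound the sum by $O_y(n\eta^2+1/\eta+\log n)$. The logarithm can be dropped because $n\eta^2+1/\eta\ge n^{1/3}$. Apply (2.3).

**Part (c).** Here $\mu\ne0$ and $a=\eta\mu+O_y(\eta^2)$. Proposition 4.4 gives
$$
v_a(\omega)=O_y\Big(\frac{1+\eta\log n}n\Big)=o(\eta^2).
$$
Hence $g(\omega_1)=\eta\mu+o(\eta)$, whereas $g(\tau)=0$. So $\|\omega_1-\tau\|_1$ is at least a constant times $\eta$. Pinsker's inequality and (2.3) give the lower bound.

For the last claim, choose $j$ with $\mu_j\ne0$ and put $X=H^j-q_j-a_j$. Let $X^{(k)}$ be the average of $X$ over $k$ copies, and let $\langle\cdot\rangle$ denote expectation in $\omega$. By permutation invariance,
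$$
\langle(X^{(k)})^2\rangle=\tfrac1k\langle X_1^2\rangle+\tfrac{k-1}k\langle X_1X_2\rangle.
$$
The case $k=n$ gives $\frac{n-1}n\langle X_1X_2\rangle\le v_a(\omega)$. Therefore
$$
\langle(X^{(k)})^2\rangle\le\|X\|^2/k+v_a(\omega)=o(\eta^2).
$$
In the state $\tau^{\otimes k}$, the same observable has mean $-a_j=-\eta\mu_j+o(\eta)$ and variance $O_y(1/k)=o(\eta^2)$. By Chebyshev's inequality, measuring it distinguishes the two states with vanishing error. ∎

## 5. Maximizing the channel entropy does not suffice

We recall the setting of [3, Definitions 6.5 and 6.7], with their parameters $y=y'$ and $\nu=\nu'=1$. For $\rho\in\mathcal S^n_\phi$, let $p_j(t)$ be the probability that measuring $\overline{H^j}$ on $\rho$ gives an outcome outside $[q_j-t,q_j+t]$. Let $0\le P\le\mathbb 1$ and $P^\perp=\mathbb 1-P$.

The operator $P$ is an *approximate microcanonical channel operator* if the outputs $\rho=\mathcal E(\phi_{AR}^{\otimes n})$ of every channel $\mathcal E$ obey two implications:

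- (α) If $\operatorname{tr}[P^\perp\rho]\le\epsilon$ for all $\phi\ge y\mathbb 1$, then $p_j(t)\le\delta$ for all $j$ and all such $\phi$.
- (β) If $p_j(t')\le\delta'$ for all $j$ and all $\phi\ge y\mathbb 1$, then $\operatorname{tr}[P^\perp\rho]\le\epsilon'$ for all such $\phi$.

Call $\mathcal E$ *admissible* if it satisfies the premise of (α). The microcanonical channel of ref. [3] is an admissible channel of maximal channel entropy. Suppose that
$$
\epsilon'\le\epsilon,\qquad2\|C^j\|^2\log(2/\delta')\le nt'^2y^2\quad\text{for all }j. \tag{5.1}
$$
Then tensor powers of feasible channels are admissible [3, Lemma 6.6]. Theorem 6.8 of ref. [3] asserts that $D(\omega_1\|\tau)=O_y(t+\epsilon)$ for every $\phi\ge y\mathbb 1$, where $\omega_1$ is the average one-copy output of that microcanonical channel.

### 5.A. A microcanonical projector

**Proposition 5.1.** *Let $P$ be the spectral projector $\{V\le r^2\}$, with $r>0$. For all $\rho\in\mathcal S^n_\phi$ and $t>0$,*
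$$
t^2\sum_jp_j(t)\le O\Big(r^2+\operatorname{tr}[P^\perp\rho]+\frac1{ny^3}\Big),
$$
$$
r^2\operatorname{tr}[P^\perp\rho]\le O\Big(t^2+\frac1{y^2}\sum_jp_j(t)+\frac1{ny^3}\Big).
$$

*Proof.* Lemma 3.1(iii) gives $\|V\|=O(1)$, and $\|H^j-q_j\|=O(1/y)$. Hence
$$
r^2\operatorname{tr}[P^\perp\rho]\le\operatorname{tr}[\rho V]\le r^2+O(\operatorname{tr}[P^\perp\rho]),
$$
$$
t^2\sum_jp_j(t)\le v_0(\rho)\le Jt^2+O(y^{-2})\sum_jp_j(t).
$$
Combine these with (3.1). ∎

Fix $y$, and choose
$$
r=n^{-1/6},\quad t'=n^{-1/3},\quad\delta'=n^{-1},\quad\epsilon=\epsilon'=n^{-1/4},\quad t=\delta=n^{-1/16}. \tag{5.2}
$$
For large $n$, Proposition 5.1 shows that $P$ satisfies (α) and (β). Condition (5.1) also holds.

### 5.B. A maximizer that is not thermal

**Theorem 5.2.** *Let $A$ be a qubit and let $B=B'B''$ consist of two qubits. Impose the single strictly feasible constraint*
$$
C=\tfrac12|1\rangle\langle1|_{B'}\otimes\mathbb 1_{B''R},\qquad q=\tfrac14.
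$$
*Let $y=1/4$, and take $P$ as above with the parameters (5.2). For all large $n$ there is an admissible channel of maximal channel entropy such that, at $\phi=\operatorname{diag}(2/3,1/3)$,*
$$
\liminf_{n\to\infty}D(\omega_1\|\tau)>0.
$$

*Proof.* Let $h$ be the binary entropy and put $h_0=h(1/4)$. Let $\mathcal E$ be a maximizer, which exists by compactness. On the maximally mixed input, $H=|1\rangle\langle1|_{B'}$. So (α), subadditivity and concavity give
$$
S(\mathcal E)\le n\big(h_0+\log2+o(1)\big). \tag{5.3}
$$

*The input $\phi$ allows more entropy.* Consider the classical channel $A\to B'$ that outputs $1$ with probability $\frac14+s$ on input $0$, and with probability $\frac14-s$ on input $1$. It satisfies the constraint. For a small fixed $s>0$, its output $\rho$ on $\phi_{AR}$ has
$$
S(\rho)-S(\phi)=\tfrac23h(\tfrac14+s)+\tfrac13h(\tfrac14-s)=h_0+3\theta,
$$
with $0<\theta<\log2$.

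*Block structure.* Here $\hat C=\frac1{2n}\sum_i|1\rangle\langle1|_{B'_i}\otimes Y_i^{-1}$. So $P=P'\otimes\mathbb 1_{B''^n}$, where $P'$ is permutation invariant and commutes with every $\Pi_\lambda$ and every $X_R^{\otimes n}$. By Schur–Weyl duality, $\operatorname{tr}_{B'^n}P'=\sum_\lambda z_\lambda\Pi_\lambda$ for some numbers $z_\lambda\ge0$. Define
$$
\Lambda=\{\lambda:z_\lambda\ge e^{n(h_0+2\theta)}\},\qquad\Pi_\Lambda=\sum_{\lambda\in\Lambda}\Pi_\lambda.
$$

We claim that $\operatorname{tr}[\Pi_\Lambda\phi^{\otimes n}]\to1$. By (F2), the blocks with $\operatorname{tr}\Pi_\lambda>e^{n(S(\phi)+\theta/2)}$ have vanishing total weight. Let $\Pi'$ be the sum of the remaining blocks outside $\Lambda$. The projector $P'\Pi'$ has rank at most $(n+1)e^{n(S(\rho)-\theta/2)}$. So $\operatorname{tr}[P'\Pi'\rho^{\otimes n}]\to0$ by typicality. Since $\operatorname{tr}[P'\rho^{\otimes n}]\ge1-\epsilon$, the claim follows.

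*The modified channel.* Choose a qubit state $\chi$ with $S(\chi)=\log2-\theta$. Let $\tilde{\mathcal E}$ first measure $\{\Pi_\Lambda,\mathbb 1-\Pi_\Lambda\}$ on its input. On the second outcome it applies $\mathcal E$. On the first it applies the map with Choi matrix
$$
\sum_{\lambda\in\Lambda}z_\lambda^{-1}P'\Pi_\lambda\otimes\chi^{\otimes n},
$$
which is trace preserving on the range of $\Pi_\Lambda$.

On an input $\sigma_{AR}^{\otimes n}$, the first branch has no weight on $P^\perp$, because $P'$ commutes with $\sigma_R^{\otimes n}$. The second has at most the weight that $\mathcal E$ has, because $\Pi_\Lambda$ commutes with $P$ and $\sigma_R^{\otimes n}$. Thus $\tilde{\mathcal E}$ is admissible.

Now take any input with any reference $R'$. The normalized output of the first branch is a product of $\chi^{\otimes n}$ and a state $\xi$ with $\xi_{B'^nR'}\le e^{-n(h_0+2\theta)}\mathbb 1\otimes\xi_{R'}$. Its conditional entropy is therefore at least $n(h_0+\log2+\theta)$. By (5.3), this exceeds $S(\mathcal E)$ for large $n$. The second branch has conditional entropy at least $S(\mathcal E)$. By concavity, $S(\tilde{\mathcal E})\ge S(\mathcal E)$, so $\tilde{\mathcal E}$ is also a maximizer.

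On $\phi_{AR}^{\otimes n}$, the one-copy marginal of $\tilde{\mathcal E}$ on $B''$ tends to $\chi$. The thermal output is maximally mixed on $B''$, since that qubit is unconstrained. Data processing gives $\liminf D(\omega_1\|\tau)\ge D(\chi\|\mathbb 1/2)=\theta$. ∎

## 6. Discussion

The definition of $\Omega_{n,\eta}$ uses only the constraints, the de Finetti state and the resolution. The maximization of conditional entropy, and the chemical potentials for each input, appear as consequences.

Theorem 4.1 also applies to a system attached to a bath. Assume strict feasibility and take $\eta=n^{-1/3}$. If $n-1$ copies are prepared in $\phi_A$, the remaining copy undergoes the channel with Choi matrix $\phi^{-1/2}\omega_1\phi^{-1/2}$. Its diamond-norm distance from $\mathcal T^{(\phi)}$ is at most $y^{-1}\|\omega_1-\tau\|_1=O_y(n^{-1/3})$.

Under the same assumptions, our channel passes any test that the thermal channel passes reliably enough. If $\operatorname{tr}[P^\perp\tau^{\otimes n}]\le e^{-n^\alpha}$ with $\alpha>1/3$, data processing gives
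$$
\operatorname{tr}[P^\perp\omega]\le\frac{D(\omega\|\tau^{\otimes n})+\log2}{n^\alpha}=O_y(n^{1/3-\alpha}).
$$
This includes the test constructed in ref. [3] when its exponent $\gamma$ is small.

Several questions remain. Our failure probabilities are polynomially small, whereas those of ref. [3] are stretched exponential. We have not treated singular inputs or a hard shell, and we do not show that $\Omega_{n,\eta}$ nearly maximizes the channel entropy, which involves all inputs. Finally, the matching bounds concern $\eta\ge n^{-1/3}$. They do not exclude faster convergence for a thinner shell or another ensemble.

## Appendix A. Proof of Lemma 3.1

By scaling, assume $\|C\|\le1$. Let $\psi$ purify a state in $\mathcal S^n_\phi$. Fix a copy $i$, and write $Y,\phi,C,H$ for $Y_i,\phi_i,C_i,H_i$. Call an operator *local* if it acts on $B_iR_i$. Put
$$
Z=Y-\phi,\qquad\Delta_\alpha=Y^{-\alpha}-\phi^{-\alpha}.
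$$

### A.1. Estimates on $Y$

Let $Q$ project onto the diagrams $\lambda'$ of the other $n-1$ copies of $R$ that have $\lambda'_d\ge(n-1)y/2$. It commutes with $Y$, with $\phi^{\otimes n}$ and with all local operators. By (F1),
$$
\tfrac1{2n}\le Y\le1,\qquad QY\ge\tfrac y4Q. \tag{A.1}
$$
Write the relative entropy in (F2) as $\sum_rp_r(u_r\log u_r-u_r+1)$, where $u_r=\lambda'_r/((n-1)p_r)$. All terms are nonnegative. For an excluded diagram $u_d\le1/2$, so the last term is at least $y/8$. Since $y\ge n^{-1/3}$,
$$
\|(1-Q)\psi\|^2\le n^{d^2}e^{-(n-1)y/8}=O(n^{-8}). \tag{A.2}
$$

We next show that every local $X$ satisfies
$$
\|ZX\phi^{-1/2}\psi\|\le d^2\|X\|/\sqrt n. \tag{A.3}
$$
Let $\Sigma=\mathbb 1_{R_i}\otimes\phi^{\otimes(n-1)}$. The marginal of the vector $X\phi^{-1/2}\psi$ on the other copies of $R$ is at most $d\|X\|^2\phi^{\otimes(n-1)}$. Every positive operator satisfies $M_{R_iT}\le d\,\mathbb 1_{R_i}\otimes M_T$. So the marginal of this vector on $R^n$ is at most $d^2\|X\|^2\Sigma$. Furthermore,
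$$
mZ=d-d^2\phi_i+\sum_{k\ne i}(\mathbb F_{ik}-\phi_i). \tag{A.4}
$$
Since $\operatorname{tr}_k[\phi_k\mathbb F_{ik}]=\phi_i$, all cross terms vanish in $\operatorname{tr}[\Sigma Z^2]$. Therefore
$$
\operatorname{tr}[\Sigma Z^2]=\frac{\operatorname{tr}[(d-d^2\phi)^2]+(n-1)\operatorname{tr}[\mathbb 1-\phi^2]}{m^2}\le\frac{d^4+(n-1)d}{m^2}\le\frac{d^2}n.
$$
This proves (A.3).

### A.2. Proof of (i)

By (2.5), $K=K'\phi^{1/2}Y^{-1/2}$, where $K'$ acts only on the other copies. Also, $K$ commutes with $Y$. Hence
$$
K^{-1}Y^{-1/2}CY^{-1/2}K=\phi^{-1/2}C\phi^{1/2}Y^{-1}.
$$
For the three choices of $\tilde C$, the difference $\tilde C-\overline H$ is thus the average over $i$ of, respectively,
$$
T_1=Y^{-1/2}C\Delta_{1/2}+\Delta_{1/2}C\phi^{-1/2},\qquad T_2=\phi^{-1/2}C\phi^{1/2}\Delta_1,\qquad T_3=T_2^\dagger.
$$
Each commutes with $Q$ and has norm $O(n^2)$. By (A.2), it suffices to prove $\|QT_l\psi\|=O(n^{-1/2}y^{-3/2})$ for $l=1,2,3$.

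Since $\Delta_1=-Y^{-1}Z\phi^{-1}$, we have $T_3=-Y^{-1}Z\phi^{-1/2}C\phi^{-1/2}$. Its bound follows from (A.1) and (A.3).

For $T_2$, note that $\|M\psi\|=\|M^\dagger\psi\|$ whenever $M$ acts on $R^n$ and commutes with $\phi^{\otimes n}$. Applying this to $M=Q\phi^{1/2}\Delta_1$ gives
$$
\|QT_2\psi\|\le y^{-1/2}\|QY^{-1}Z\phi^{-1/2}\psi\|\le4d^2n^{-1/2}y^{-3/2}.
$$

For $T_1$, use
$$
\Delta_{1/2}=-\frac1\pi\int_0^\infty(Y+s)^{-1}Z(\phi+s)^{-1}\frac{ds}{\sqrt s}.
$$
We have $\|Q(Y+s)^{-1}\|\le4/(y+s)$. Apply (A.3) with $X=(\phi+s)^{-1}C$, and then with $X=(\phi+s)^{-1}\phi^{1/2}$. These have norms at most $(y+s)^{-1}$ and $(y+s)^{-1/2}$. Integrating gives
$$
\|Q\Delta_{1/2}C\phi^{-1/2}\psi\|=O(n^{-1/2}y^{-3/2}),\qquad\|Q\Delta_{1/2}\psi\|=O(n^{-1/2}y^{-1}). \tag{A.5}
$$
Finally, $\|QY^{-1/2}\|\le2y^{-1/2}$. ∎

### A.3. Proof of (ii)

Let $\psi$ purify $\omega$, and write $\langle\cdot\rangle=\operatorname{tr}[\omega\,\cdot\,]$. By symmetry we need only bound $\langle T_1\rangle$ and $\langle T_2\rangle$ for $i=1$.

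*Reduction to terms linear in $Z$.* We have
$$
\langle T_1\rangle=2\operatorname{Re}\langle\phi^{-1/2}C\Delta_{1/2}\rangle+\langle\Delta_{1/2}C\Delta_{1/2}\rangle.
$$
The last term is $O_y(1/n)$ by (A.2) and (A.5). With $\Gamma_s=(\phi+s)^{-1}$, the resolvent identity gives
$$
(Y+s)^{-1}-\Gamma_s=-\Gamma_sZ\Gamma_s+\Gamma_sZ(Y+s)^{-1}Z\Gamma_s.
$$
Multiply the second term on either side by local operators of norm at most one. By (A.1)–(A.3), its expectation is then $O_y(n^{-1}(1+s)^{-2})$.

We obtain $\Delta_1$ by taking $s=0$, and $\Delta_{1/2}$ by integrating against $ds/(\pi\sqrt s)$. It therefore suffices to prove the claimed bound for $\langle XZX'\rangle$, where $X,X'$ are local and have norm at most one.

*The linear terms.* Let $\{e_\beta\}$ be a Hilbert–Schmidt orthonormal basis of Hermitian matrices on $R$, so that $\mathbb F=\sum_\beta e_\beta\otimes e_\beta$. Put $f_\beta=e_\beta-\operatorname{tr}[\phi e_\beta]$. By (A.4),
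$$
Z=\frac nm\sum_\beta(e_\beta)_1\,\overline{f_\beta}+O(1/n)
$$
in operator norm. Also $\|[\overline{f_\beta},X']\|=O(1/n)$. Let $M_\beta=Xe_\beta X'$. Permutation invariance and $\langle\overline{f_\beta}\rangle=0$ give
$$
\langle XZX'\rangle=\frac nm\sum_\beta\Big\langle\big(\overline{M_\beta}-\operatorname{tr}[\rho M_\beta]\big)\,\overline{f_\beta}\Big\rangle+O(1/n). \tag{A.6}
$$
The marginal on $R^n$ is i.i.d., so $\langle\overline{f_\beta}^{\,2}\rangle\le1/n$.

Let $M$ be Hermitian with $\|M\|\le1$, and measure it on every copy. Under $\rho^{\otimes n}$, Hoeffding's lemma shows that $x=\overline M-\operatorname{tr}[\rho M]$ is sub-Gaussian with variance proxy $1/n$. Hence $\mathbb E\,e^{nx^2/4}\le\sqrt2$. The Donsker–Varadhan inequality and data processing yield
$$
\frac n4\big\langle(\overline M-\operatorname{tr}[\rho M])^2\big\rangle\le D(\omega\|\rho^{\otimes n})+\tfrac12\log2.
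$$
Apply this to the real and imaginary parts of $M_\beta$, and use the Cauchy–Schwarz inequality in (A.6). ∎

### A.4. Proof of (iii)

We have $\pm\hat C\le\frac1n\sum_iY_i^{-1}$. The right side is central in the algebra generated by the permutations of $R^n$. On the block $\lambda$ it therefore equals the normalized trace of $Y_n^{-1}$ over $\mathcal P_\lambda$. By (F1) and the hook-content formula, this is
$$
\sum_{\lambda'}\frac{\dim\mathcal P_{\lambda'}}{\dim\mathcal P_\lambda}\,\frac m{\lambda_r+d-r}=\frac mn\sum_{\lambda'}\frac{\dim\mathcal Q_{\lambda'}}{\dim\mathcal Q_\lambda}.
$$
Here $\lambda'$ runs over the diagrams obtained from $\lambda$ by removing one box, and $r$ is the row of that box. By Pieri's rule, the $\mathcal Q_{\lambda'}$ are distinct summands of $\mathcal Q_\lambda\otimes(\mathbb C^d)^*$. The last sum is thus at most $d$, and $m\le2n$. ∎
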